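# On the Binary Rate-Distortion-Complexity Function: How Far Symmetric Coding Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-distortion-complexity (RDC) function of Chai, Xiao and Shi is the least rate that meets a semantic fidelity target when the encoder keeps at most $C$ nats about its observation. For a doubly symmetric binary source under the Kullback–Leibler (KL) semantic distance, they state that a cascade of two binary symmetric channels is optimal. This paper shows that the statement fails in general. It determines the factor by which their rate can be reduced, up to universal constants, for all parameter values. If a fixed fraction, less than one, of the attainable semantic information is required, the true rate is $\Theta(C\log(1/C))$ as $C\to0$, while the symmetric rate stays bounded away from zero. Two exact results are also proved. If the observation is noisy and $C$ is close enough to one bit, the symmetric cascade is optimal at every fidelity. If the source is any finite label determined by the observation and $C$ is small enough, a cascade of two Z-channels is optimal at every fidelity, which gives a new closed form.

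## I. Introduction

A semantic communication system is judged by what the receiver learns about a hidden variable $S$, which the transmitter sees only through an observation $X$. Chai, Xiao and Shi [1] added the cost of the encoder to this picture. The encoder forms a representation $U$ of complexity $I(X;U)$, and the receiver obtains a reconstruction $\hat S$ at rate $I(U;\hat S)$. The RDC function describes how one resource can be exchanged for the other.

One of the two theorems of [1] evaluates this function for a binary source under the KL semantic distance. It states that both links should be binary symmetric channels. The proof exhibits this cascade as a stationary point. The problem is not convex, so the argument gives only an upper bound on the rate.

There is a simple reason to doubt that bound. A symmetric binary representation has one bit of entropy however little it says about the source. An encoder can instead spend its budget on a rare and reliable flag, which has small entropy and is cheap to deliver. This paper measures the resulting gain and proves that no other code gains more than a constant factor beyond it.

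The contributions are the following.

- **The order of the gain.** Theorem 1 determines the binary RDC function up to universal constants, for every noise level, budget and feasible fidelity. The formula of [1] can be too large by an unbounded factor.
- **A range with no gain.** Theorem 2 proves the formula of [1] when the observation is noisy and the budget is close enough to one bit. No such range exists for a noiseless observation.
- **A new closed form.** Theorem 3 gives the exact RDC function at all sufficiently small budgets, for every finite source that is a function of the observation. The optimal encoder reports only on one least likely symbol.

All constructions use binary $U$ and $\hat S$, as in [1]. All converses allow arbitrary alphabets.

## II. Background and Preliminaries

### A. Bottleneck Problems

For a fixed encoder, choosing the second link is the information bottleneck problem [2]. Witsenhausen and Wyner [3] analyzed it through the law of the posterior, a viewpoint used throughout this paper. Its binary symmetric case is Mrs. Gerber's lemma [4]. In the RDC problem the encoder is optimized as well.

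Two neighboring problems also have two information constraints. In the compound bottleneck [5], the first link is chosen by an adversary. In the double-sided bottleneck [6], the middle of the chain is fixed and both ends are free. Z-shaped channels were conjectured to be optimal in its noiseless binary case, and Pichler [7] proved this for binary outputs. Here one end is fixed and the law of the middle variable is free, which is the source of the gain.

Guo [8] proved that symmetric pairs have the largest mutual information among binary pairs with a given strong data processing constant. Corollary 1 below identifies the opposite extreme when the information is small.

### B. Asymmetric Coding at Low Information

The use of a rare flag is not new. Bhatt, Nazer, Ordentlich and Polyanskiy [9] showed that an asymmetric quantizer of a given weak channel can beat the symmetric one by an unbounded factor. Xie, Li, Chen, Yu and Zhang [10] used a skewed binary quantizer to beat Gaussian test channels under squared error, with the same two information constraints as here.

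The closest result to Theorem 3 is due to Ebrahimi, Chen and Khisti [11, Theorem 3]. They maximize mutual information under an entropy constraint near a deterministic map. Near the constant map, their solution is the encoder of Theorem 3, and their problem corresponds to the case $\hat S=U$. The new part of Theorem 3 is the converse along the whole curve, where the second link is lossy and the entropy of $U$ is unconstrained.

### C. Notation and Tools

Logarithms are natural. Binary entropy and binary divergence are written $h(\cdot)$ and $d(\cdot\|\cdot)$. For $|x|\le1$, let
$$\varphi(x)=\log2-h\Big(\frac{1+x}2\Big)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\qquad \frac{x^2}2\le\varphi(x)\le x^2\log 2. \tag{1}$$
Note that $\varphi'=\operatorname{artanh}$. For $0\le t\le r<1$ with $r>0$, let
$$J(r,t)=h(t)-r\,h(t/r)=\int_0^t\log\frac{1-x}{r-x}\,dx. \tag{2}$$
This is the mutual information between two nested events of probabilities $t$ and $r$. It is convex and strictly increasing in $t$. For $t>0$ it is strictly decreasing in $r$.

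Besides Pinsker's inequality, two standard facts are used. The Donsker–Varadhan inequality states that, for bounded $G\ge0$ with $\mathbb E_PG>0$,
$$D(Q\|P)\ge \mathbb E_Q\log G-\log \mathbb E_PG. \tag{3}$$
If $f$ is a random distribution on a finite set with mean $b$, and $r$ has full support, then
$$\mathbb E\,D(f\|r)=\mathbb E\,D(f\|b)+D(b\|r). \tag{4}$$

## III. System Model and Problem Formulation

### A. System Model

Write $Y$ for the reconstruction $\hat S$. The law of $(S,X)$ is given, and a code is a Markov chain $S\to X\to U\to Y$.

The *binary source* has $X$ uniform on $\{\pm1\}$, with $S$ obtained by flipping $X$ with probability $q\in[0,1/2)$. Put $\delta=1-2q$. For this source let $A=\mathbb E[X|U]$ and $B=\mathbb E[A|Y]$. Then $\mathbb EA=0$ and
$$I(X;U)=\mathbb E\varphi(A),\qquad I(S;Y)=\mathbb E\varphi(\delta B),\qquad I(U;Y)\ge I(A;Y).$$
Every mean-zero law on $[-1,1]$ is the law of $A$ for some encoder.

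### B. Problem Formulation

The KL semantic distance of [1] equals $I(S;X)-I(S;Y)$. Bounding it by $\theta_p$ is the same as requiring $I(S;Y)\ge F$, where $F=I(S;X)-\theta_p$. With complexity budget $C=\theta_c$, the RDC function is
$$R(F,C)=\inf\{I(U;Y):\ I(X;U)\le C,\ I(S;Y)\ge F\}.$$
As in [1, Theorem 2], this is a single-letter quantity with no further distortion constraint.

For the binary source and $C\in(0,\log2]$, define $a\in(0,1]$ by $\varphi(a)=C$. By Mrs. Gerber's lemma, $F$ is feasible exactly when $F\le\varphi(\delta a)$. The symmetric cascade has rate
$$R_{\rm sym}(F,C)=\varphi(b),\qquad\text{where } b\in[0,1]\text{ solves }\varphi(\delta ab)=F.$$
Theorem 2 of [1] asserts that $R=R_{\rm sym}$. (Its printed statement subtracts $H_b(q_{U\hat S})$ in the equation for $\theta_p$. Its proof derives the intended term $H_b(q_{SX})$, which is used here.)

## IV. RDC for Binary and Finite Semantic Sources

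### A. Binary Semantic Source

Define
$$\tau=\frac{F}{\delta^2C},\qquad m=\min\Big\{1,\ C+\frac{(1-\delta^2)\,C}{1-\tau}\Big\},$$
where the last fraction is read as $0$ when $\delta=1$. By (1), a feasible $F$ has $\tau\le1$, with strict inequality if $\delta<1$. Write $\asymp$ for equality up to positive factors that depend on no parameter.

**Theorem 1.** *For the binary source, for all $q\in[0,1/2)$, $C\in(0,\log2]$ and $F\in(0,\varphi(\delta a)]$,*
$$R(F,C)\asymp\tau\,m\log\frac em,\qquad \frac{R(F,C)}{R_{\rm sym}(F,C)}\asymp m\log\frac em .$$

*Proof:* See Appendix A.

Fix $q$ and $\tau\in(0,1)$, and let $C\to0$. Then $\tau$ is asymptotically the required fraction of the attainable information. The symmetric rate tends to $\varphi(\sqrt\tau)>0$, while $R=\Theta(C\log(1/C))$. Hence the formula of [1] is too large by an unbounded factor at every noise level.

The parameter $m$ is, up to constants, the probability of the flag in the construction. If the observation is noisy and $\tau$ is near $1$, the flag must be weak and frequent, and the gain shrinks. At large budgets it disappears.

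**Theorem 2.** *For the binary source with $q\in(0,1/2)$, there is $C_1(q)<\log2$ such that $R(F,C)=R_{\rm sym}(F,C)$ for all $C\in[C_1(q),\log2]$ and all $F\in[0,\varphi(\delta a)]$. For $q=0$, in contrast, $R(C,C)<R_{\rm sym}(C,C)$ for every $C\in(0,\log 2)$.*

*Proof:* See Appendix B.

### B. Finite Semantic Source Determined by the Observation

Now let $S$ be a function of $X$, as in classification with noiseless labels. The binary source with $q=0$ is a special case.

**Theorem 3.** *Let $S$ be a function of $X$. Suppose its law $\pi$ has full support on a finite set with at least two elements, and let $p=\min_s\pi(s)$. There is $u_0\in(0,p)$, depending only on $\pi$, such that for all $0<y\le u\le u_0$,*
$$R\big(J(p,y),\,J(p,u)\big)=J(u,y)=h(y)-u\,h(y/u).$$
*The value is attained as follows. Fix $s_0$ with $\pi(s_0)=p$. Set $U=1$ with probability $u/p$ if $S=s_0$, and $U=0$ in all other cases. Set $Y=1$ with probability $y/u$ if $U=1$, and $Y=0$ in all other cases. If $y<u$, every optimal encoder induces the same law of the posterior $P_{S|U}$ as such a code.*

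*Proof:* See Appendix C.

The theorem covers every budget $C\le J(p,u_0)$ and every $F\in(0,C]$. The optimal encoder does not depend on $F$. Even when all symbols are equally likely, it singles out one of them.

The construction is available for all $u\le p$. The table evaluates it for the noiseless binary source, in bits. These entries are achievable rates; it is not claimed that the listed values of $u$ lie below $u_0$.

| $(u,y)$ | $C$ | $F$ | $R_{\rm sym}$ | $J(u,y)$ |
|---|---|---|---|---|
| $(1/4,\ 1/8)$ | 0.311 | 0.138 | 0.366 | 0.294 |
| $(0.01,\ 0.005)$ | 0.0101 | 0.0050 | 0.398 | 0.035 |

The slope at $F=0$ gives a sharp strong data processing inequality.

**Corollary 1.** *With $\pi,p,u_0$ as in Theorem 3, let $S\to U\to Y$ and $I(S;U)\le J(p,u)$, where $0<u\le u_0$. Then*
$$I(S;Y)\le\frac{\log(1/p)}{\log(1/u)}\,I(U;Y),$$
*and the constant cannot be reduced.*

*Proof:* Erasing $Y$ independently scales both informations by the same factor. Let that factor tend to zero and apply Theorem 3 with $X=S$. By (2), $J(p,y)/J(u,y)$ tends to the stated constant as $y\to0$. The codes of Theorem 3 approach it. ∎

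## V. Conclusion

The binary RDC function has been determined up to universal constants. Symmetric coding loses a factor of order $1/(m\log(e/m))$, and it loses nothing for noisy observations at large enough budgets. For finite labels determined by the observation, the function has a closed form at small enough budgets.

The thresholds $C_1(q)$ and $u_0$ have not been computed, and the exact value outside these two ranges remains open in general. In particular, it is open whether the Z-channel cascade is optimal at every budget for the noiseless binary source.

## Appendix A: Proof of Theorem 1

Put $g(m)=m\log(e/m)$. This function increases on $(0,1]$, and $g(m')\le k\,g(m)$ whenever $m'\le km$ and $k\ge1$. By (1), $R_{\rm sym}\asymp b^2\asymp\tau$. It therefore suffices to prove $R\asymp\tau g(m)$.

### A. Achievability

Let
$$a_*^2=\max\Big\{a^2,\ \min\Big\{\frac12,\frac{1-\tau}{1-\delta^2}\Big\}\Big\},$$
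where the inner minimum is $1/2$ if $\delta=1$. Let $A=a_*$ with probability $w$, on the event $U=1$, and $A=-a_*w/(1-w)$ otherwise. By continuity, we can choose $w\in(0,1/2]$ with $\mathbb E\varphi(A)=C$, taking $w=1/2$ if $a_*=a$. Since $w\le2C/a_*^2$, we have $w\le4m$.

First, $I(S;U)\ge F$. If $a_*=a$, this is the feasibility of $F$. Otherwise, (1) gives, for $|x|\le a_*$,
$$\delta^2\varphi(x)-\varphi(\delta x)\le\delta^2(1-\delta^2)\sum_{k\ge2}\frac{(k-1)x^{2k}}{2k(2k-1)}\le\frac{\delta^2(1-\delta^2)x^4}{6}\le\delta^2(1-\tau)\varphi(x).$$
Hence $\mathbb E\varphi(\delta A)\ge\tau\delta^2C=F$.

Let $t=\min\{1,3\tau\}$. Set $Y=1$ with probability $t$ if $U=1$, and $Y=0$ in all other cases. If $t=1$, then $Y=U$ and the target is met. If $t<1$, use $C\le(\log2)\,\mathbb EA^2\le2wa_*^2\log2$ to get
$$I(S;Y)\ge tw\,\varphi(\delta a_*)\ge t\delta^2C/3=F.$$
In both cases, convexity of $J$ gives $I(U;Y)=J(w,tw)\le t\,h(w)\le12\,\tau g(m)$.

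### B. Converse

The following lemma is a consequence of the usual Bennett bound on a moment generating function.

**Lemma 1.** *If $|Z-\mathbb EZ|\le1$ and $\operatorname{Var}Z\le v$ with $v\in(0,1]$, then for every $T$,*
$$I(Z;T)\ge\tfrac15\log(e/v)\operatorname{Var}\big(\mathbb E[Z|T]\big).$$

*Proof:* Assume $\mathbb EZ=0$. Let $P$ be the law of $Z$, and let $Q$ be a conditional law with mean $x$. Put $\ell=\log(1/v)$ and $\lambda=x\ell/2$. By (3) and $\ell\sqrt v\le2/e$,
$$D(Q\|P)\ge\lambda x-\tfrac12v\lambda^2e^{|\lambda|}\ge x^2\ell\Big(\frac12-\frac{\ell\sqrt v}8\Big)\ge\frac25x^2\ell .$$
Pinsker's inequality gives $D(Q\|P)\ge x^2/2$. Average the two bounds, then average over $T$. ∎

Take any feasible code. By (1) and Jensen's inequality,
$$\tau C\le\delta^{-2}\,\mathbb E\varphi(\delta B)\le\mathbb E\varphi(B)-\frac{1-\delta^2}{12}\,\mathbb EB^4,\qquad \mathbb E\varphi(B)\le C. \tag{5}$$
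In particular $\tau C\le\mathbb EB^2\le\mathbb EA^2\le2C$. Lemma 1, with $Z=A$, $T=Y$ and $v=\min\{1,2C\}$, shows that $I(U;Y)$ is at least a universal multiple of $\tau g(C)$. This settles the case $m\le3C$.

Suppose $m>3C$. Then $\delta<1$, $\tau>1/2$ and $m\le2(1-\delta^2)C/(1-\tau)$. So (5) gives $\mathbb EB^4\le24C^2/m$. Let $r^2=96C/m$ and $B'=B\,\mathbf 1\{|B|\le r\}$. Then
$$\mathbb E[AB']=\mathbb E[B'^2]\ge\mathbb EB^2-\mathbb EB^4/r^2\ge C/4.$$
Since $\mathbb EA=0$ and $\mathbb EA^2\le2C$, the Cauchy–Schwarz inequality gives $\operatorname{Var}(\mathbb E[B'|A])\ge C/32$.

Now apply Lemma 1 in the reverse direction, with $Z=B'/(2r)$ and $T=A$. Here $\operatorname{Var}Z\le m$ and $\operatorname{Var}(\mathbb E[Z|A])\ge m/12288$. Thus $I(U;Y)\ge I(Z;A)$ is at least a universal multiple of $g(m)$. ∎

## Appendix B: Proof of Theorem 2

For $q=0$, choose $u<1/2$ with $J(1/2,u)=C$. The encoder described in Theorem 3, with $Y=U$, gives $R(C,C)\le h(u)<\log2=R_{\rm sym}(C,C)$.

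Now let $\delta<1$ and $\psi(x)=\varphi(\delta x)$. In this appendix, $c$ and $K$ denote positive constants that depend only on $\delta$ and may change between occurrences. On $[-1,1]$ we have $\delta^2\le\psi''\le K$. Let $N\ge2$ be a large constant depending only on $\delta$. Assume $\operatorname{artanh}a\ge4N\log2$. This defines $C_1(q)$ and implies $a\ge3/4$.

Fix $b\in(0,1)$ and put
$$\rho(w)=\frac{a\psi'(aw)}{\varphi'(w)},\qquad\beta=\rho(b),\qquad\Omega=\psi(ab)-\beta\varphi(b).$$
We prove that every code with $\mathbb E\varphi(A)\le\varphi(a)$ satisfies
$$\mathbb E\psi(B)-\beta I(A;Y)\le\Omega. \tag{6}$$
Then $I(S;Y)\ge\psi(ab)$ forces $I(U;Y)\ge\varphi(b)$, as required. The endpoint $b=1$ follows by monotonicity in $F$, and $b=0$ is trivial.

### A. A Quantitative Form of Mrs. Gerber's Lemma

Let $\gamma=\delta a$. Then $\rho(w)$ is the average of $r(x)=\gamma^2(1-x^2)/(1-\gamma^2x^2)$ over $[0,w]$, with weight $1/(1-x^2)$. In particular $0<\beta\le1$.

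The derivative of $r$ with respect to $x^2$ is at most $-c$. Also $(1-w^2)\operatorname{artanh}^2w\le w^2$. Hence
$$\rho'(w)=\frac{1}{(1-w^2)\operatorname{artanh}^2w}\int_0^w\frac{r(w)-r(x)}{1-x^2}\,dx\le-cw .$$
The derivative of $\psi(aw)-\beta\varphi(w)$ is $\varphi'(w)(\rho(w)-\rho(b))$, and $\varphi'(w)\ge w$ for $w\ge0$. Integrating from $b$ and using evenness gives
$$\psi(aw)-\beta\varphi(w)\le\Omega-c\,(w^2-b^2)^2\qquad(|w|\le1). \tag{7}$$

### B. Rounding the Encoder

Suppose $a<1$ and let $a_-=a-1/(2N)$. If $|A|<a_-$, round $A$ to $A'\in\{\pm a_-\}$ with conditional mean $A$, using fresh randomness. Otherwise put $A'=A$. Let $\chi=|A'|-a$. We claim that
$$\varphi(A)-\varphi(a)\ge\varphi'(a)\,(\chi+N\chi^2).$$
At $\chi=-1/(2N)$ the right side is at most $-\log2$, so the claim holds. For larger $\chi$ we have $|A|=a+\chi$. The claim then follows because
$$\frac{\varphi(a+\chi)-\varphi(a)-\varphi'(a)\chi}{\chi^2}=\int_0^1(1-t)\,\varphi''(a+t\chi)\,dt$$
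increases with $\chi$. If $a=1$, round $A$ to $\pm1$ instead, so that $\chi=0$.

Rounding preserves $B$ and does not increase $I(A;Y)$. So we may rename $A'$ as $A$ and write $A=V(a+\chi)$, with $V\in\{\pm1\}$ and $|A|\in[1/2,1]$. Put $\sigma^2=\mathbb E\chi^2$ and $v=\mathbb EV$. The claim and $\mathbb EA=0$ give
$$\mathbb E\chi\le-N\sigma^2,\qquad\mathbb E[V\chi]=-av,\qquad|v|\le2\sigma. \tag{8}$$

### C. The Case $b\le1/2$

Here $\beta\ge c$. Let $P$ be the law of $A$, and let $Q$ be its conditional law given a value of $Y$, with mean $B$. Put $\lambda=\psi'(B)/\beta$ and $w=\tanh(a\lambda)$. Then
$$|\lambda|\le K,\qquad|w|\le1-c,\qquad|\lambda|+|B|\le K|w|,\qquad\lambda w\ge w^2.$$
We have $e^{\lambda A}\le\cosh(a\lambda)(1+Vw)(1+\lambda V\chi)+K\lambda^2\chi^2$. Taking expectations and using (8),
$$\log\mathbb Ee^{\lambda A}\le\log\cosh(a\lambda)-v\,(\operatorname{artanh}w-w)-(N-K)\sigma^2w^2. \tag{9}$$

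Write $\operatorname{artanh}w-w=w\,j(w^2)$. On the range used, $j$ is Lipschitz and $j(0)=0$. Let $E=|w^2-b^2|+|aw-B|$. Using $b^2\le w^2+|w^2-b^2|$ and $|aw-B|\le K|w|$, we get
$$\big|w\,j(w^2)-j(b^2)B/a\big|\le K|w|\,|w^2-b^2|+Kb^2|aw-B|\le K|w|E. \tag{10}$$
Next, $\log\cosh(a\lambda)=a\lambda w-\varphi(w)$. Strong convexity of $\psi$ and (7) therefore give
$$\psi(B)-\beta\lambda B+\beta\log\cosh(a\lambda)=\psi(B)+\psi'(B)(aw-B)-\beta\varphi(w)\le\Omega-cE^2. \tag{11}$$
Combine (3), applied to $e^{\lambda A}$, with (9)–(11):
$$\psi(B)-\beta D(Q\|P)\le\Omega-\frac{\beta v\,j(b^2)}{a}B-cE^2+K\sigma|w|E-\beta(N-K)\sigma^2w^2.$$
For $N$ large, the last three terms have a nonpositive sum. Averaging over $Y$ and using $\mathbb EB=0$ proves (6).

### D. The Case $b>1/2$

Put $k=b\psi'(ab)$, so that $k\ge c$. By (8), it suffices to show that
$$\mathbb E\psi(B)-\beta I(A;Y)\le\Omega+k\,\mathbb E\chi+K\,\mathbb E\chi^2 \tag{12}$$
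for every mean-zero $A=V(a+\chi)$ with $|A|\in[1/2,1]$.

A mean-zero law is a mixture of mean-zero two-point laws. Generate the mixture label from $A$, conditionally independently of $Y$. Conditioning on the label does not decrease $\mathbb E\psi(B)$ and does not increase $I(A;Y)$. The right side of (12) is affine in the law of $A$. So we may assume that $A$ takes two values.

Both values then have probability at least $1/3$. Hence $\chi=\chi_0+\chi_1V$ for constants with $|\chi_0|+|\chi_1|+|v|\le K\sigma$, where $\sigma$ and $v$ now refer to this two-point law. Let $W=\mathbb E[V|Y]$. Then
$$B=aW+\chi_0W+\chi_1,\qquad I(A;Y)=\mathbb E\varphi(W)-\varphi(v).$$
The functions $W\psi'(aW)-k$ and $\psi'(aW)-kW/b^2$ are $K$-Lipschitz and vanish at $W=\pm b$. Taylor's theorem thus gives
$$\psi(B)\le\psi(aW)+k\chi_0+\frac{k}{b^2}\chi_1W+K\sigma\big||W|-b\big|+K\sigma^2.$$
Take expectations, using $\mathbb EW=v$ and $\mathbb E\chi=\chi_0+\chi_1v$. By (7) and $b>1/2$,
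$$\mathbb E\psi(B)-\beta I(A;Y)\le\Omega+k\,\mathbb E\chi+K\sigma^2+\mathbb E\Big[K\sigma\big||W|-b\big|-c\,(|W|-b)^2\Big].$$
The last term is at most $K\sigma^2$. This proves (12). ∎

## Appendix C: Proof of Theorem 3

The stated code has $I(X;U)=J(p,u)$, $I(S;Y)=J(p,y)$ and $I(U;Y)=J(u,y)$. It remains to prove the converse.

Any feasible code has $I(S;U)=J(p,u')$ and $I(S;Y)=J(p,y')$ for some $y\le y'\le u'\le u$. Moreover $J(u',y')>J(u,y)$ unless $(u',y')=(u,y)$. So we may assume
$$I(S;U)=J(p,u),\qquad I(S;Y)=J(p,y).$$
We may also assume $y<u$. The case $y=u$ follows by erasing $Y$ with a probability that tends to zero.

In this appendix, $c$ and $K$ denote positive constants depending only on $\pi$, and $|\cdot|$ is the Euclidean norm. We take $u\le p/2$. Every smallness condition on $u$ is uniform in $y$ and in the code.

### A. Reduction to a Pointwise Inequality

Let $f=P_{S|U}$, a random point of the simplex with law $P$ and mean $\pi$. Given a value of $Y$, let $Q$ be the conditional law of $f$. Its mean $b$ is the posterior of $S$ given that value. Data processing gives $I(U;Y)\ge\mathbb E\,D(Q\|P)$.

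Let $\mathcal T=\{s:\pi(s)=p\}$. The function $D(f\|\pi)/\log(1/p)$ is continuous and at most $1$. It equals $1$ only at the point masses on $\mathcal T$. Fix $\varepsilon_1\le1/4$ so that it is at least $0.95$ on each set
$$V_s=\{f:f(s)\ge1-\varepsilon_1\},\qquad s\in\mathcal T.$$
Choose $s_0\in\mathcal T$ to maximize $P(V_s)$, and let $v$ be the point mass at $s_0$. For $0\le t\le u$, define
$$\pi_t=\frac{\pi-tv}{1-t},\qquad\ell_t=\log\frac{1-t}{p-t},\qquad\omega_t(f)=\frac{D(f\|\pi_t)}{\ell_t}.$$
Write $\omega=\omega_u$ and $\bar\omega=\omega_y$. Direct expansion gives
$$\ell_t\,(1-\omega_t(f))=H(f)+\sum_{s\ne s_0}f(s)\log\frac{\pi(s)}{p-t}. \tag{13}$$
All terms on the right are nonnegative, so $0\le\omega_t\le1$.

Apply (4) to the law with mass $t$ at $v$ and mass $1-t$ at $\pi_t$. This gives $J(p,t)+D(\pi\|\pi_t)=t\ell_t$. Applying (4) to $f$ and to $b$ then yields
$$\mathbb E\,\omega(f)=u,\qquad\mathbb E\,\bar\omega(b)=y. \tag{14}$$

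To measure how far the encoder is from the proposed one, define
$$\iota(f)=(1-\omega(f))+(1-f(s_0)),\qquad\kappa=\frac1u\,\mathbb E_P[\omega\iota]\in[0,2].$$
For $t,t'\in[0,u]$ we have
$$c|f-\pi_t|^2\le\omega_t(f)\le K|f-\pi_t|^2,\qquad|\omega_t(f)-\omega_{t'}(f)|\le K|t-t'|\,\iota(f). \tag{15}$$
The first two bounds are Pinsker's inequality and the $\chi^2$ bound. The third follows by differentiating the expression (13) for $\omega_t$ in $t$ and using $H(f)\le\ell_u\iota(f)$.

For small $u$, (15) gives $\omega\ge0.9$ on the disjoint sets $V_s$. By (14) and the choice of $s_0$,
$$P(V_s)\le u/1.8\qquad(s\in\mathcal T,\ s\ne s_0). \tag{16}$$

Put
$$z_0=\frac{u-y}{1-y},\qquad L=\log\frac1{z_0},\qquad M=\log\frac u{u-y}.$$
Then $\pi_y=z_0v+(1-z_0)\pi_u$ and $J(u,y)=Ly-Mu-\log(1-y)$. For a law $Q$ with mean $b$, define
$$T(Q)=D(Q\|P)+M\,\mathbb E_Q\omega+\log(1-y)-L\bar\omega(b).$$
By (14), $I(U;Y)-J(u,y)\ge\mathbb E\,T(Q)$. Two lemmas bound $T$.

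**Lemma 2.** *For every $\varepsilon>0$ and all sufficiently small $u$, if $|b-\pi|\ge\varepsilon$, then $T(Q)\ge\kappa/12$.*

**Lemma 3.** *There is $\varepsilon>0$, depending only on $\pi$, such that for all sufficiently small $u$, if $|b-\pi|\le\varepsilon$, then $T(Q)\ge\bar\omega(b)-\kappa y/24$.*

Together they give $T(Q)\ge\kappa\,(\bar\omega(b)/12-y/24)$ for every $Q$. Averaging and using (14),
$$I(U;Y)\ge J(u,y)+\kappa y/24 .$$
This is the converse. An optimal code with $y<u$ must have $\kappa=0$. Then $f\in\{\pi_u,v\}$ almost surely, which is the uniqueness statement.

### B. Proof of Lemma 2

Let
$$G(f)=\frac1{1-y}\exp\Big(L\bar\omega(f)-M\omega(f)-\frac L{\ell_y}D(f\|b)\Big).$$
By (4), $T(Q)=D(Q\|P)-\mathbb E_Q\log G$. So $T(Q)\ge-\log\mathbb E_PG$ by (3).

Put $\Lambda=L-M=\log((1-y)/u)$. Then $L\ge\Lambda$, and $\Lambda\to\infty$ as $u\to0$. For small $u$ we have $L(u-y)\le Lz_0\le u\log(1/u)$, so (15) gives $L|\bar\omega-\omega|\le\iota/20$. Therefore
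$$uG(f)\le\exp\big(\iota/20-\Lambda(1-\omega)-c\Lambda D(f\|b)\big). \tag{17}$$

Let $w=1-b(s_0)$ and $\mathcal N=\{f:|f-\pi|\le\varepsilon'\}$, where $\varepsilon'\le\min\{\varepsilon/2,1/4\}$. On $\mathcal N$ we have both
$$D(f\|b)\ge\varepsilon^2/8\qquad\text{and}\qquad D(f\|b)\ge\tfrac14\log(1/w)-\log2.$$
So on $\mathcal N$ the quantity $cD(f\|b)$ in (17) is at least $c_\varepsilon(1+\log(1/w))$, with $c_\varepsilon>0$ independent of $\varepsilon'$. Choose $\varepsilon'$ so that $\omega\le c_\varepsilon/2$ on $\mathcal N$ for small $u$. Then, for small $u$,
$$G\le3e^{-c_\varepsilon\Lambda/2}\,w^{c_\varepsilon\Lambda}\le w/10\qquad\text{on }\mathcal N. \tag{18}$$

Off $\mathcal N$, the function $\omega$ is bounded away from zero. Hence $e^{-\Lambda(1-\omega)/2}\le\omega$ there for small $u$. With $\Xi=1-\omega(f)+D(f\|b)$, (17) gives
$$uG\le\omega\exp(\iota/20-c\Lambda\Xi)\qquad\text{off }\mathcal N. \tag{19}$$

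*Case $w\le1/2$.* Let $t=1-f(s_0)$. By (13) and data processing,
$$K\Xi\ge h(t)+d(t\|w)\ge t\log2+(1-t)w\ge t/6+w.$$
Thus $\Xi\ge c(\iota+w)$. Since $\iota+w\le5/2$, (19) gives, for small $u$,
$$uG\le\omega\,e^{-(\iota+w)}\le\omega\Big(1-\frac{\iota+w}3\Big)\qquad\text{off }\mathcal N.$$
The last expression is nonnegative everywhere. Together with (18), this yields
$$\mathbb E_PG\le\frac w{10}+1-\frac{\kappa+w}3\le1-\frac\kappa3 .$$

*Case $w>1/2$.* By compactness, (15) and Pinsker's inequality, there is $c_1>0$ with the following property for small $u$. If $\Xi<c_1$, then $f\in V_s$ and $b(s)>1/2$ for some $s\in\mathcal T$. Such an $s$ is determined by $b$, and it differs from $s_0$ because $b(s_0)<1/2$.

On $V_s$, use (16) and the bound $uG\le e^{0.1}$ from (17). At all other points off $\mathcal N$, (19) gives $uG\le\omega/10$ for small $u$. With (18),
$$\mathbb E_PG\le\frac1{10}+\frac1{10}+\frac{e^{0.1}}{1.8}<\frac56\le1-\frac\kappa{12}.$$
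In both cases $T(Q)\ge\kappa/12$. ∎

### C. Proof of Lemma 3

Let $z=\mathbb E_Q\omega$ and $\Gamma=D(Q\|P)-d(z\|u)$. Since $d(z\|z_0)=d(z\|u)+Mz+\log(1-y)$,
$$T(Q)-\bar\omega(b)=\Gamma+d(z\|z_0)-(L+1)\bar\omega(b). \tag{20}$$
Define
$$\xi(f)=f-\pi_u-\omega(f)(v-\pi_u),\qquad\eta=\mathbb E_Q\xi,\qquad\Delta=(\sqrt z-\sqrt{z_0})^2.$$
Then $\mathbb E_P\xi=0$ and $b-\pi_y=(z-z_0)(v-\pi_u)+\eta$.

By (15), $|\xi|\le K\sqrt\omega$, and so $|\eta|\le K\sqrt z$. Writing $\xi=(f-v)+(1-\omega)(v-\pi_u)$ shows that $|\xi|\le K\iota$. Since $\omega+\iota\ge1$, these two bounds give $|\xi|^2\le K\omega\iota$.

*Step 1: a lower bound on $\Gamma$.* Let
$$g=\frac zu\,\omega+\frac{1-z}{1-u}\,(1-\omega).$$
Then $\mathbb E_Pg=1$, and concavity of the logarithm gives $\mathbb E_Q\log g\ge d(z\|u)$. The function $g$ is affine in $\omega$ with slope $(z-u)/(u(1-u))$, and $g\le z/u+2$. Hence
$$|\mathbb E_P[g\xi]|\le K\kappa|z-u|,\qquad\mathbb E_P[g|\xi|^2]\le K\kappa(z+u).$$
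Apply (3) to $g\exp\langle\alpha,\xi\rangle$, where $\alpha$ points along $\eta$ and has length $t\le1$. This gives
$$\Gamma\ge t|\eta|-K\kappa\big(t|z-u|+t^2(z+u)\big).$$
In particular $\Gamma\ge0$.

Since $u-y\le z_0\le u$, we have $|z-u|\le y+\Delta+2\sqrt{\Delta u}$ and $z\le2\Delta+2u$. By the arithmetic–geometric mean inequality, for $0\le t\le c$,
$$\Gamma\ge t|\eta|-\Delta/4-K\kappa\,(ty+t^2u). \tag{21}$$

*Step 2: the other terms.* We show that there is a constant $K_1$ such that, when $z$ and $u$ are small enough,
$$d(z\|z_0)-(L+1)\bar\omega(b)\ge\Delta/4-K_1|\eta|\min\{L|\eta|,|\eta|^{1/2}\}. \tag{22}$$
Abbreviate $d=d(z\|z_0)$. We have $d\ge z\log(z/z_0)-z+z_0\ge\Delta$. There are two ranges of $z$.

- If $z\le8z_0$, then $d\ge(z-z_0)^2/(16z_0)$. So $L(z-z_0)^2\le16Lz_0\,d$.
- If $z>8z_0$, then $d\ge(z/2)\log(z/z_0)$. Since $L=\log(z/z_0)+\log(1/z)$, this gives $L(z-z_0)^2\le2z\log(e/z)\,d$.

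In both ranges, $L(z-z_0)^2$ is an arbitrarily small multiple of $d$ once $z$ and $u$ are small. By (15) and the formula for $b-\pi_y$,
$$(L+1)\bar\omega(b)\le d/4+K_2L|\eta|^2$$
for a constant $K_2$. This proves (22) if $L|\eta|\le|\eta|^{1/2}$, and also if $K_2L|\eta|^2\le d/2$.

In the remaining case, $|\eta|^2>L^{-4}$ and $d<2K_2L|\eta|^2$. Since $z_0=e^{-L}$, both $\sqrt{z_0}$ and $Lz_0$ are at most $K|\eta|^2$. If $z>\sqrt{z_0}$, then $d\ge zL/4$. So $z\le K|\eta|^2$ whether or not $z>\sqrt{z_0}$.

By (15) and convexity of $\omega$, we have $\bar\omega(b)\le z+Kz_0$. Also $d\ge Lz-h(z)$. Therefore
$$d-(L+1)\bar\omega(b)\ge-h(z)-z-KLz_0\ge\Delta/4-K|\eta|^{3/2},$$
using $h(z)\le Kz^{3/4}$ and $\Delta\le z+z_0$. This completes the proof of (22).

*Step 3: conclusion.* Choose a small constant $\zeta$, then $\varepsilon$, and then the threshold for $u$. We may ensure that $\bar\omega(b)\le\zeta/2$ whenever $|b-\pi|\le\varepsilon$.

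If $z>\zeta$, then $d\ge L\zeta-\log2\ge(L+1)\bar\omega(b)$ for small $u$. So (20) is nonnegative.

If $z\le\zeta$, take $t=2K_1\min\{L|\eta|,|\eta|^{1/2}\}$, which is at most $K\zeta^{1/4}$. Adding (21) and (22) gives
$$T(Q)-\bar\omega(b)\ge t|\eta|/2-K\kappa ty-K\kappa t^2u .$$
If $y\ge u/2$, then $t^2u\le2ty$. If $y<u/2$, then $L\le\log(2/u)$, and so for small $u$,
$$K\kappa t^2u\le Ku\log(2/u)\,t|\eta|\le t|\eta|/2.$$
In both cases $T(Q)-\bar\omega(b)\ge-K\zeta^{1/4}\kappa y$. This is at least $-\kappa y/24$ for small $\zeta$, which proves Lemma 3 and Theorem 3. ∎
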